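# Time Consistent Shopping under Random Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag (2004) asks consumers in a duopoly to minimize maximum regret after every history. With deterministic prices and a discount factor δ ≤ 1/2 this selects marginal cost pricing. With random prices no rule meets the requirement. We ask how closely it can be met.

We prove a lower bound, for any number n of firms and any δ, on the regret that a rule can guarantee after all histories. We find the exact best guarantee, and a rule attaining it, in two regions. The first is δ ≤ δₙ, where δ₂ ≈ 0.87, δ₃ ≈ 0.77 and δₙ tends to 1. The second is (n−1)(1−δ) ≥ log₂ n.

For δ < 1/2 the only best rule ignores prices, so every equilibrium has monopoly pricing however many firms compete. Simple reinforcement with random switching is a best rule if and only if 1/2 ≤ δ ≤ δₙ. In that range marginal cost pricing arises in some symmetric equilibrium if and only if marginal cost does not exceed the best guarantee.

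JEL Classification: D43, D81, D83, L13.

Keywords: minimax regret, time consistency, multi-armed bandit, price competition.

## 1 Introduction

A consumer without a prior can choose her shopping rule by minimizing maximum regret. She has reason to keep following the rule only if it still protects her once she has seen some prices. Whether such rules exist matters for competition, because firms respond to what consumers do in the long run.

Schlag (2004) introduces this requirement, called *sequential minimax regret*, in a market where a consumer visits one firm per round and observes only its price. For two firms, deterministic prices and δ ≤ 1/2, he finds that essentially one rule qualifies and that it induces marginal cost pricing. For random prices he shows that no rule qualifies, and he leaves open how behavior should then be selected. His positive results for random prices therefore concern regret before the first round. Building on Schlag (2003), they cover n ≤ 3 and discount factors up to about 0.62.

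We weaken the requirement as little as possible. We look for rules whose maximum regret exceeds the conditional minimax value by the smallest amount, uniformly over histories. This is sequential minimax regret whenever the latter can be attained. Under random prices the conditional minimax value does not depend on the history. The task is then to find the smallest number W that bounds regret after every history and for all price distributions.

The idea of seeking the best bound that holds after all histories is taken from Schlag and Zapechelnyuk (2017, 2021), and we borrow their term *dynamically robust*. Their first paper compares a decision maker with given benchmarks whose past payoffs she observes. Their second treats search that ends with a single choice. Lim and Park (2026) axiomatize a dynamically consistent form of minimax regret. In statistics, conditioning on the worst past is familiar from Lorden (1971). Work on bandits with changing payoffs, such as Auer et al. (2002), Garivier and Moulines (2011) and Huang et al. (2025), has our feedback structure but concerns rates of growth of regret. We know of no earlier exact value of W for a discounted bandit.

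Our main tool is a lower bound that applies to all rules, whatever their memory. It depends on a rule through one number, the least attention that the rule ever gives to a firm when all firms keep charging the highest price. The bound is modelled on a rule of Robbins (1956): leave a new firm after one disappointment, and leave a firm that has once satisfied you after a run of disappointments. Schlag's simple reinforcement and two state confidence rules use runs of length one and two.

Three kinds of behavior emerge. For δ < 1/2 the consumer must shop at random. Thus the criterion that yields marginal cost pricing under deterministic prices yields monopoly pricing once consumers allow for random prices. For 1/2 ≤ δ ≤ δₙ one round of memory is enough. In a duopoly this range extends to 0.87, although the same rule attains ex-ante minimax regret only up to 0.41. Finally, if δ > 1/2 and (n−1)(1−δ) ≥ log₂ n, the lower bound is attained by a version of Robbins' rule that briefly avoids rejected firms. When n grows and (n−1)(1−δ) has a positive finite limit, the bound is asymptotically exact if and only if that limit is at least one.

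Section 2 describes the market. Section 3 states the lower bound and analyzes equilibria, and Section 4 turns to many firms. Section 5 concludes. Statements about regret are proved in the appendix.

## 2 The Market

We use the random price model of Schlag (2004). There are $n\ge2$ firms with marginal cost $c\in(0,1)$. Each commits to a distribution on $[0,1]$ from which its price is drawn independently in every round. A firm maximizes the lower limit of its expected average profit per consumer.

In each round a consumer visits one firm, buys at its price $p$ and receives payoff $1-p$. She discounts with $\delta\in(0,1)$. Throughout we write

$$m=n-1,\qquad \varepsilon=1-\delta,\qquad t=\delta/\varepsilon,\qquad \lambda=m\varepsilon .$$

A *history* $h$ is a finite list of firms visited and payoffs received. A *rule* $f$ assigns to each history, measurably, a probability $f_i(h)$ of visiting firm $i$ next. A *decision problem* $D$ specifies a payoff distribution on $[0,1]$ for each firm $i$, with mean $\pi_i$. If $a_0,a_1,\dots$ are the firms visited after $h$, conditional regret is

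$$r(D,f\mid h)=\max_i\pi_i-\varepsilon\,E\sum_{j\ge0}\delta^j\pi_{a_j}.$$

The *guarantee* of $f$ is $\sup_h\sup_D r(D,f\mid h)$. Let $W=W(n,\delta)$ be the infimum of the guarantees of all rules. A rule is *dynamically robust* if its guarantee equals $W$.

In an *equilibrium* consumers use dynamically robust rules and no firm gains by changing its price distribution. The equilibrium is *symmetric* if firms use a common distribution and consumers a common rule.

## 3 Equilibrium Analysis

### 3.1 A Lower Bound

Write a number $\kappa\ge0$, called the *tolerance*, as $k+\gamma$ with $k$ an integer and $0\le\gamma<1$. Let $K$ equal $k+1$ with probability $\gamma$ and $k$ otherwise. For $x\in[0,1]$, with the convention $0^0=1$, define

$$F_\kappa(x)=\frac{(\varepsilon+\delta x)\,E[\delta^K]}{\varepsilon+\delta x\,E[(\delta(1-x))^K]},\qquad R_\kappa(x)=\frac{mx}{m+F_\kappa(x)},$$

and

$$L=\min_{\kappa\ge0}\ \max_{0\le x\le1}R_\kappa(x).$$

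The minimum exists because $R$ is continuous, $R_0(x)=mx/n$, and $R_\kappa(1)\to1$ as $\kappa\to\infty$.

**Proposition 1** *For all $n\ge2$ and $\delta\in(0,1)$ we have $W\ge L$.*

The proof uses only markets in which one firm gives the good away with probability $x$ and all other prices equal 1. The formula reflects a tradeoff. Tolerance keeps the consumer at the good firm through a run of bad luck, but it delays her when a misleading history has attached her to another firm.

### 3.2 Ignoring Prices

The *uniform rule* visits each firm with probability $1/n$ after every history.

**Proposition 2** *If $\delta\le1/2$ then $W=1-1/n$. If $\delta<1/2$ and $f$ has guarantee at most $W+\zeta$, where $\zeta\ge0$, then*

$$f_i(h)\ge\frac1n-\zeta\Big(1+\frac{n\delta}{1-2\delta}\Big)\quad\text{for all } i \text{ and } h.\tag{1}$$

*In particular, for $\delta<1/2$ the uniform rule is the only dynamically robust rule, and in the unique equilibrium all firms charge 1.*

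The claim about prices follows because demand under the uniform rule does not depend on them. The conclusion is also stable. By (1), a firm that charges 1 secures almost $(1-c)/n$ when the consumers' guarantee is close to $W$.

### 3.3 Simple Reinforcement

The *simple reinforcement rule* starts at a uniformly chosen firm. After paying $p$ the consumer returns with probability $1-p$. Otherwise she visits one of the other firms, chosen uniformly. For $n=2$ this is Schlag's rule, a linear form of the win-stay, lose-shift rule of Robbins (1952). For $n\ge3$ Schlag moves through the firms in a fixed order, whereas we draw the next firm afresh.

Let $s_2$ be the positive root of $s^3-s^2-1$. For $n\ge3$ let $s_n$ be the positive root of $s^3-(n-1)s-n$. Put

$$\delta_n=\frac{n-1}{s_n^2-1}.$$

Then $\delta_2\approx0.871$, $\delta_3\approx0.774$ and $\delta_{10}\approx0.826$. For $n\ge3$ we have $n<s_n^2<n-1+\sqrt n$, so $\delta_n\to1$.

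**Proposition 3** *The simple reinforcement rule is dynamically robust if and only if $1/2\le\delta\le\delta_n$. In this range*

$$W=\begin{cases}\dfrac{(n-1)(1-\delta)}{\delta+(n-1)(1-\delta)}&\text{if }\ \delta(2\delta-1)\le(n-1)(1-\delta)^2,\\[3mm] \dfrac1{n-1}\Big(\sqrt{1+\dfrac{n-1}{\delta}}-1\Big)^2&\text{otherwise.}\end{cases}$$

For a duopoly we obtain the following values.

| Discount factor | $W$ | A dynamically robust rule |
|---|---|---|
| $\delta\le1/2$ | $1/2$ | uniform |
| $1/2\le\delta\le(\sqrt5-1)/2$ | $1-\delta$ | simple reinforcement |
| $(\sqrt5-1)/2\le\delta\le\delta_2$ | $(\sqrt{1+1/\delta}-1)^2$ | simple reinforcement |

In the first two rows ex-ante minimax regret equals $(1-\delta)/2$ (Schlag, 2003, 2004). So in the second row time consistency exactly doubles regret.

Dynamically robust consumers can now discipline firms, within limits.

**Proposition 4** *Assume $1/2\le\delta\le\delta_n$. (i) The price 1, and every price $p_0$ with $c\le p_0\le W$, is charged in some symmetric equilibrium. (ii) If $c>W$ then the expected price in every symmetric equilibrium is at least*

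$$c+n(1-c)\frac{c-W}{c+tW}.$$

*Hence some symmetric equilibrium has marginal cost pricing if and only if $c\le W$.*

**Proof.** (i) Suppose that consumers use simple reinforcement and rivals charge 1. A firm with expected price $p$ earns $(p-c)/(1+mp)$, which increases in $p$. This sustains the price 1.

For $p_0\in[c,W]$, modify the rule so that the consumer returns with certainty after any price of at most $p_0$. By Lemma 3 in the appendix the rule remains dynamically robust. Let all firms charge $p_0$. A deviator who sometimes charges more eventually loses every consumer for good. A deviator who never charges more keeps the share $1/n$ at a weakly lower margin.

(ii) Let $\bar p$ be the expected price. If $\bar p<c$, some firm makes a loss that it could avoid, so $\bar p\ge c$. A firm that deviates to the price 1 and receives a share $\rho$ of visits leaves the consumer an average payoff of at most $(1-\rho)(1-c)$. Lemma 1 in the appendix then gives, in the long run,

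$$(1+tW)\rho\ge c+\rho(1-c)-W,$$

that is, $\rho\ge(c-W)/(c+tW)$. So each firm earns at least $(1-c)(c-W)/(c+tW)$ in equilibrium. Profits add up to at most $\bar p-c$. ■

## 4 Many Firms

### 4.1 Confidence Rules

When $\delta>\delta_n$, a consumer can improve on simple reinforcement by being more tolerant. A *confidence rule with tolerance* $\kappa\ge1$ counts each visit as a *success* with probability equal to the payoff received, and as a *failure* otherwise. It has two modes.

In the *search mode* the consumer keeps an ordered list of the firms. She skips the first $b$ positions. She visits the firm in position $b+1$ with probability $\alpha$, and otherwise chooses uniformly among the later positions. Here $1\le b\le n-2$ and $0\le\alpha\le1/(n-b)$, except that for $n=2$ we set $b=\alpha=1$. After a failure she moves the firm to the front of the list and continues to search. After a success she becomes loyal to it.

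In the *loyal mode* she visits the same firm until she has seen $K$ failures in a row. That is, at the $k$-th consecutive failure she leaves with probability $1-\gamma$, and at the next one she leaves for sure. She then puts this firm at the front of the list, shuffles the others uniformly and resumes searching.

The rule starts in the search mode with a random list. For $\kappa=1$, $b=1$ and $\alpha=1/m$ it is simple reinforcement. For $\kappa=2$ and $n=2$ it is the two state confidence rule of Schlag (2004).

**Proposition 5** *Assume $\delta>1/2$ and $(n-1)(1-\delta)\ge\log_2n$. Then $W=L$, and some confidence rule with tolerance at most $\log_2 n$ is dynamically robust.*

Skipping recently rejected firms speeds up the search, but it hurts when a rejected firm is in fact the best one. We choose $b$ and $\alpha$ so that this is exactly as harmful as being loyal to the wrong firm.

### 4.2 The Large Market Limit

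The quantity $\lambda$ compares the number of firms with the consumer's effective horizon $1/(1-\delta)$. The next result shows where the lower bound stops being accurate.

**Proposition 6** *Let $n\to\infty$ and $\delta\to1$ with $(n-1)(1-\delta)\to\ell\in(0,\infty)$. Then $L\to\ell/(1+\ell)$. (i) If $\ell\ge1$ then $W\to\ell/(1+\ell)$. (ii) If $\ell<1$ then $\liminf W\ge\sqrt\ell/2>\ell/(1+\ell)$.*

The additional regret in (ii) comes from a firm that always charges $1/2$. The consumer must then balance buying there against checking whether some other firm gives the good away.

## 5 Conclusion

Sequential minimax regret cannot be attained under random prices, but its closest approximation can often be computed exactly, and the resulting rules are simple. The market prediction depends sharply on patience. Below $\delta=1/2$ no number of competitors moves the price away from the monopoly level. From $1/2$ to $\delta_n$ marginal cost pricing is possible precisely when $c\le W$.

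We have not determined $W$ exactly when both $\delta>\delta_n$ and $(n-1)(1-\delta)<\log_2n$. Nor have we characterized equilibrium prices for $\delta>\delta_n$. By Proposition 6, a complete solution requires more than the bound $L$.

## References

[1] Auer, P., N. Cesa-Bianchi, Y. Freund and R.E. Schapire (2002), "The Nonstochastic Multiarmed Bandit Problem," *SIAM J. Comput.* **32**, 48-77.

[2] Garivier, A. and E. Moulines (2011), "On Upper-Confidence Bound Policies for Switching Bandit Problems," *Algorithmic Learning Theory*, 174-188.

[3] Huang, Y.-H., A. Gerogiannis, S. Bose and V.V. Veeravalli (2025), "Detection Augmented Bandit Procedures for Piecewise Stationary MABs: A Modular Approach," arXiv:2501.01291.

[4] Lim, C. and Y. Park (2026), "Dynamically Consistent Statistical Decisions," arXiv:2607.10519.

[5] Lorden, G. (1971), "Procedures for Reacting to a Change in Distribution," *Ann. Math. Statist.* **42**, 1897-1908.

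[6] Robbins, H. (1952), "Some Aspects of the Sequential Design of Experiments," *Bull. Amer. Math. Soc.* **58**, 527-535.

[7] Robbins, H. (1956), "A Sequential Decision Problem with a Finite Memory," *Proc. Nat. Acad. Sci.* **42**, 920-923.

[8] Schlag, K.H. (2003), "How to Choose, A Boundedly Rational Approach to Repeated Decision Making," Mimeo, European University Institute.

[9] Schlag, K.H. (2004), "Competing for Boundedly Rational Consumers," Mimeo, preliminary version.

[10] Schlag, K.H. and A. Zapechelnyuk (2017), "Dynamic Benchmark Targeting," *J. Econ. Theory* **169**, 145-169.

[11] Schlag, K.H. and A. Zapechelnyuk (2021), "Robust Sequential Search," *Theoretical Economics* **16**, 1431-1470.

[12] Tsetlin, M.L. (1973), *Automaton Theory and Modeling of Biological Systems*, Academic Press, New York.

## A Choosing a Rule

### A.1 Conditional Regret

From now on firms are called actions. We begin with three remarks on the definition of a guarantee.

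First, nothing changes if $D$ is required to give positive probability to the payoffs in $h$. Any $D$ acquires this property when arbitrarily small atoms are added, and discounted regret is continuous in total variation. This is also why the conditional minimax value is independent of $h$ (Schlag, 2004, Section A.6).

Second, our lower bounds remain valid if we count only histories whose actions have positive probability under $f$. The proofs use only that the set of histories is closed under continuation by $f$.

Third, a rule with finitely many internal states defines a rule in our sense by conditioning the state on the history. After an action of probability zero we restart it. Behavior after any history is then a mixture of the behaviors from the different states, so it suffices to bound regret from each state.

The next lemma says that a good guarantee forces continued use of an action that never pays. Garivier and Moulines (2011) use a similar comparison for switching bandits.

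**Lemma 1** *Let $f$ have guarantee $w$. In a problem $D$, let $\bar\pi$ be the expected average payoff and $\rho_i$ the expected frequency of action $i$ over the first $T$ rounds. Then*

$$\max_a\pi_a-\bar\pi\le w+t/T.$$

*If action $i$ always pays 0, then also*

$$(1+tw)\rho_i\ge1-\bar\pi-w-t/T.$$

**Proof.** Let $h_j$ be the history after $j$ rounds in $D$. Any function $e$ with values in $[0,w]$ satisfies

$$\sum_{j=0}^{T-1}E[e(h_j)-\delta e(h_{j+1})]\le\varepsilon Tw+\delta.\tag{2}$$

For $e=r(D,f\mid\cdot)$ the left side equals $\varepsilon T(\max_a\pi_a-\bar\pi)$, which gives the first claim.

Now let $e=r(D',f\mid\cdot)$, where $D'$ differs from $D$ only in that action $i$ always pays 1. If $h'$ is the successor of $h$ in $D$, then

$$\begin{aligned}e(h)-\delta Ee(h')&=\varepsilon\sum_{a\ne i}f_a(h)(1-\pi_a)+\delta f_i(h)\,[e(h,i,1)-e(h,i,0)]\\&\ge\varepsilon\Big(1-\sum_af_a(h)\pi_a\Big)-(\varepsilon+\delta w)f_i(h).\end{aligned}$$

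Insert this in (2) and divide by $\varepsilon T$. ■

### A.2 The Lower Bound

For $x\in(0,1]$ put $\eta=1-x$ and $z=\delta\eta$, so that $1-z=\varepsilon+\delta x$. For a tolerance $\kappa$ put

$$d=E[\delta^K]=\delta^k(1-\gamma\varepsilon),\qquad G=E[z^K],\qquad\theta(\kappa)=\frac d{d+\lambda}.$$

Thus $F_\kappa(x)=d(1-z)/(\varepsilon+\delta xG)$.

Let $D_i^x$ be the problem in which action $i$ pays 1 with probability $x$ and 0 otherwise, while all other actions pay 0. Given a rule, let $u_i(h)$ be the expected discounted share of action $i$ after $h$ in $D_i^x$. Conditional regret in this problem is $x(1-u_i(h))$.

**Proof of Proposition 1.** Fix a rule. We find one $\kappa$ such that

$$\inf_{h,i}u_i(h)\le\frac{F_\kappa(x)}{m+F_\kappa(x)}\quad\text{for all }x\in(0,1].$$

The guarantee is then at least $\max_xR_\kappa(x)\ge L$.

*Step 1. The zero path.* Consider play after $h$ when all further payoffs are 0. Let $T_1<T_2<\cdots$ be the delays at which action $i$ is chosen, where the next round has delay 0. Put $\omega_j=E[\delta^{T_j}]$, counting a choice that never occurs as 0. Define

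$$N_i(h)=\sum_{j\ge1}\omega_j,\qquad y_i(h)=\sum_{j\ge1}\eta^{j-1}\omega_j.$$

Let $\nu=\inf N_i(h)$, $\underline y=\inf y_i(h)$, $\bar y=\sup y_i(h)$ and $M=\sup u_i(h)$, all taken over $h$ and $i$. Note that $\nu$ does not depend on $x$. Since $\sum_iN_i(h)=1/\varepsilon$, we have

$$\varepsilon\nu\le1/n,\qquad N_i(h)\le\bar N:=1/\varepsilon-m\nu.$$

In $D_i^x$ play follows the zero path until the first payoff of 1. The first $j-1$ choices of $i$ all pay 0 with probability $\eta^{j-1}$. The $j$-th choice then contributes $\varepsilon$, and with probability $x$ it starts a continuation worth at most $\delta M$. Hence

$$u_i(h)\le(\varepsilon+\delta xM)\,y_i(h).$$

Taking suprema, and using $\delta x\bar y\le\delta x/(1-z)<1$, we get $\varepsilon+\delta xM\le\varepsilon/(1-\delta x\bar y)$. Therefore

$$\inf_{h,i}u_i(h)\le\frac{\varepsilon\,\underline y}{1-\delta x\bar y}.\tag{3}$$

*Step 2. A bound on $\underline y$.* Conditioning on the history just after the $j$-th choice of $i$ gives

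$$\sum_{l>j}\eta^{l-j-1}\omega_l\ge\delta\underline y\,\omega_j.$$

Summing over $j$ yields $(N_i(h)-y_i(h))/x\ge\delta\underline yN_i(h)$. As $y_i(h)\ge\underline y$, it follows that $\underline y\le N_i(h)/(1+\delta xN_i(h))$ for all $h$ and $i$. So

$$\underline y\le y_0:=\frac{\nu}{1+\delta x\nu}.$$

If $\nu=0$, then (3) with $x=1$ shows that the guarantee is 1 and we are done. Otherwise $\lambda\nu/(1-\varepsilon\nu)\in(0,1]$, and we choose $\kappa$ so that $d$ equals this number. With $\theta=\theta(\kappa)$ we then have

$$\theta=\frac\nu{1+\delta\nu},\qquad\nu=\frac{\theta}{1-\delta\theta},\qquad y_0=\frac\theta{1-z\theta}.$$

*Step 3. A bound on $\bar y$.* Let $\Omega_j=\omega_1+\dots+\omega_j$ and $\Omega_0=0$. Conditioning as in Step 2 gives $N_i(h)-\Omega_j\ge\delta\nu\omega_j$, so

$$(1+\delta\nu)\Omega_j\le\bar N+\delta\nu\,\Omega_{j-1}.\tag{4}$$

Define a comparison sequence, with partial sums $\Omega_j^*$, by

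$$\omega_j^*=\delta^{j-1}\ \ (j\le k),\qquad\omega_{k+1+l}^*=\delta^k\big(\gamma+(1-\gamma)\theta\big)(\delta\theta)^l\ \ (l\ge0).$$

Its total is $(1-d)/\varepsilon+\nu d=\bar N$. For $j>k$ the terms after the $j$-th add up to $\delta\nu\omega_j^*$, so $\Omega_j^*$ satisfies (4) with equality.

For $j\le k$ we have $\Omega_j\le\Omega_j^*$ because $T_j\ge j-1$. Induction with (4) extends this inequality to all $j$. Since $y_i(h)=x\sum_j\eta^{j-1}\Omega_j$, we conclude that

$$\bar y\le\sum_j\eta^{j-1}\omega_j^*=\frac{1-G}{1-z}+Gy_0=:y^*.$$

*Step 4. Combining the bounds.* We have

$$1-\delta xy^*=\frac{\varepsilon+\delta xG}{1-z}-\delta xGy_0,\qquad\frac1{y_0}=1-z+\frac\lambda d.$$

Therefore

$$\frac{1-\delta xy^*}{\varepsilon y_0}=1+\frac{m(\varepsilon+\delta xG)}{d(1-z)}=1+\frac m{F_\kappa(x)}.$$

Together with (3) this proves the claim. ■

We will need to know how $F_\kappa$ varies with $\kappa$. On $[k,k+1]$ its numerator and denominator are affine in $\kappa$. Comparing the endpoints, we find that on this interval

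$$\partial F_\kappa(x)/\partial\kappa\ \text{ has the sign of }\ (tx)^2z^k-1.\tag{5}$$

### A.3 The Uniform Rule

**Proof of Proposition 2.** The uniform rule has guarantee $1-1/n$. If $\delta\le1/2$ then $t\le1$, and (5) gives $F_\kappa(1)\le F_0(1)=1$. So $L\ge1-1/n$, which proves the value.

Now let $\delta<1/2$ and $x=1$. For any rule,

$$u_i(h)=f_i(h)\,[\varepsilon+\delta u_i(h,i,1)]+\delta\sum_{a\ne i}f_a(h)\,u_i(h,a,0).\tag{6}$$

Put $g=\inf u_i(h)$, $M=\sup u_i(h)$ and $S=\sup_h\sum_iu_i(h)$. Summing (6) over $i$ gives $S\le\varepsilon+\delta(M+S-g)$. Also $S\ge M+mg$. Together these imply

$$(1-2\delta)(M-g)\le\varepsilon(1-ng).$$

A guarantee of at most $W+\zeta$ requires $g\ge1/n-\zeta$, so $M-g\le\varepsilon n\zeta/(1-2\delta)$. By (6),

$$\varepsilon f_i(h)\ge g-\delta M=\varepsilon g-\delta(M-g),$$

which yields (1). For $\zeta=0$ all $n$ probabilities are at least $1/n$, so they all equal $1/n$. ■

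### A.4 Confidence Rules

Consider the search mode when all payoffs are 0. Let $\tau_j=E[\delta^T]$, where $T$ is the delay until the action now in position $j$ is chosen. For $n=2$ we have $\tau_1=\delta$ and $\tau_2=1$. For $n\ge3$ put $q=(1-\alpha)/(n-b-1)$, so that $q\ge\alpha$. Then

$$\tau_j=\frac q{\varepsilon+\delta q}\ \ (j\ge b+2),\qquad\tau_{b+1}=\alpha+\delta(1-\alpha)\tau_n,\qquad\tau_j=\delta\tau_{j+1}\ \ (j\le b).$$

Hence $\tau_1\le\dots\le\tau_n$, and for $n\ge3$

$$\tau_1\ge\delta^{b+1}\tau_n,\qquad\tau_n\le\frac1{\lambda+1-(b+1)\varepsilon}.\tag{7}$$

As $\alpha$ falls from $1/(n-b)$ to 0, $\tau_1$ moves continuously from $\vartheta_b$ to $\vartheta_{b+1}$, where

$$\vartheta_b=\frac{\delta^b}{\lambda+1-b\varepsilon}.$$

Note that $\vartheta_1=\theta(1)$.

A chosen action returns to the front. So the discounted number of choices of the action in position $j$ is $\tau_j/(1-\delta\tau_1)$. These numbers add up to $1/\varepsilon$, which gives

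$$\frac1m\sum_{j\ge2}\tau_j=\frac{1-\tau_1}\lambda.\tag{8}$$

Suppose that the consumer has just had a success and all further payoffs are 0. She stays for $K$ rounds and then shuffles the list. By (8), the expected discount factor until she chooses a given other action is

$$\tau_0:=d(1-\tau_1)/\lambda.$$

Next consider a stay at an action with mean $x$, from its choice in the search mode until its rejection. Let $\varphi$ be the expectation of $\delta$ raised to the length of the stay. Let $\psi$ be the same quantity counted from just after a success. Then

$$\psi=G+\delta x\frac{1-G}{1-z}\psi,\qquad\varphi=z+\delta x\psi.$$

Solving, we get

$$\psi=\frac{G(1-z)}{\varepsilon+\delta xG},\qquad1-\varphi=\frac{\varepsilon F_\kappa(x)}d.\tag{9}$$

In $D_1^x$, the discounted share of action 1 from the moment it is chosen in the search mode is therefore

$$Z(x)=\frac{1-\varphi}{1-\varphi\tau_1}.$$

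**Lemma 2** *If $\tau_0\le\tau_1$ and $\delta(\tau_n-\tau_0)\le\varepsilon$, then the guarantee of the confidence rule is $\max_xx(1-\tau_0Z(x))$. If $\tau_1=\theta(\kappa)$, then $\tau_0=\tau_1$ and $x(1-\tau_0Z(x))=R_\kappa(x)$.*

**Proof.** Take any problem $D$ and let action 1 be best, with mean $x$. Let $V(\xi)$ be the discounted payoff from state $\xi$ in $D_1^x$.

In a state that is not loyal to action 1 we have $V(\xi)=\tau(\xi)xZ$, where $\tau(\xi)$ is the expected discount factor until action 1 is chosen. We claim that $\tau_0\le\tau(\xi)\le\tau_n$. In the search mode $\tau(\xi)$ is one of $\tau_1,\dots,\tau_n$. In the loyal mode it is the average (8) times a factor between $d$ and 1. In a state loyal to action 1, $V(\xi)$ is a weighted average of $x$ and $\tau_1xZ$. So $V\ge\tau_0xZ$ in all states.

Now play one round in $D$ and evaluate the next state by $V$. If action 1 is chosen, nothing differs from $D_1^x$. If $a\ne1$ is chosen, the current payoff rises by $\varepsilon\pi_a$. With probability $\pi_a$ a success replaces a failure, which lowers the discounted continuation by at most $\delta(\tau_n-\tau_0)xZ\le\varepsilon$. So the result is at least $V(\xi)$.

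By iteration the payoff in $D$ is at least $V$. Regret from every state is thus at most $x(1-\tau_0Z)$. Equality holds in $D_1^x$ after a payoff of 1 from another action.

If $\tau_1=d/(d+\lambda)$, then $\tau_0=\tau_1$ by definition, and (9) gives

$$\frac1{\tau_1Z}=1+\frac{1-\tau_1}{\tau_1(1-\varphi)}=1+\frac m{F_\kappa(x)}.\qquad■$$

### A.5 The Simple Reinforcement Rule

For this rule $\tau_1=\theta(1)$ and $\tau_n=\tau_1/\delta$, so

$$\delta(\tau_n-\tau_0)=\varepsilon\,\theta(1)<\varepsilon.\tag{10}$$

By Lemma 2 its guarantee is $w_1:=\max_xR_1(x)$.

Substitute $v=1+t\eta\in[1,1+t]$. Then $F_1=t/v$ and

$$R_1(x)=\frac{xmv}{mv+t}=\frac{(1+t-v)\,mv}{t(mv+t)}.\tag{11}$$

This is strictly concave in $v$, and its derivative vanishes where $mv^2+2tv=t(1+t)$. With $s=\sqrt{1+m/\delta}$ the positive solution is

$$v_0=\frac{t(s-1)}m=\frac{s-1}{s^2-n}.$$

So $R_1$ has a unique maximizer $x^*$, and there are two cases.

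- If $t^2-t\le m$, then $v_0\le1$, $x^*=1$ and $w_1=m/(m+t)$.
- If $t^2-t>m$, then $v_0>1$, $tx^*=v_0s$ and $w_1=(s-1)^2/m$.

These are the two expressions in Proposition 3. Inserting $v_0=(s-1)/(s^2-n)$ also shows that $\delta\le\delta_n$ is equivalent to

$$s(v_0-1)\le1\ \text{ if }n\ge3,\qquad(s-1)(v_0-1)\le1\ \text{ if }n=2.\tag{12}$$

**Proof of Proposition 3.** For $\delta<1/2$ the rule is not dynamically robust, by Proposition 2. Let $\delta\ge1/2$. In both cases above $tx^*\ge1$, so (5) gives

$$R_\kappa(x^*)\ge w_1\quad\text{for }0\le\kappa\le1.\tag{13}$$

If moreover $(tx^*)^2z\le1$, then (5) extends this to all $\kappa$, and Proposition 1 gives $W=w_1$. This settles the case $v_0\le1$, in which $z=0$ and (12) holds. From now on let $v=v_0>1$ and $x=x^*$.

*Case $n\ge3$.* We have the identity

$$(1+t)\big[(tx)^2z-1\big]=(1+tx)\big[tx(v-1)-v\big].$$

Since $tx=vs$, the condition $(tx)^2z\le1$ is the same as (12). So $W=w_1$ when $\delta\le\delta_n$.

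If $\delta>\delta_n$, then by (5) the right derivative of $R_\kappa(x^*)$ at $\kappa=1$ is negative. The function $R$ is continuously differentiable on $[1,2]\times[0,1]$, and $x^*$ is the unique maximizer of $R_1$. Hence $\max_xR_\kappa(x)<w_1$ for $\kappa$ slightly above 1.

It remains to find a rule with this guarantee. Since $m>1$ we have $\vartheta_2<\vartheta_1$. So with $b=1$ we can choose $\alpha$ such that $\tau_1=\theta(\kappa)$. By (8) and $\tau_2=\tau_1/\delta$, the number $\tau_n$ is a continuous function of $\tau_1$. The strict inequality $\delta(\tau_n-\tau_0)<\varepsilon$ from (10) therefore persists for $\kappa$ near 1. Lemma 2 gives $W<w_1$.

*Case $n=2$.* Put $u^*=F_1/(1+F_1)=t/(t+v)=1/s$. Then $w_1=x(1-u^*)$, $txu^*=v$ and $1/u^*=1/\delta+\eta$. Put

$$\beta=\frac1v=\frac{\varepsilon}{\delta xu^*}<1.$$

Condition (12) says that $\eta\le\beta$.

Suppose that it holds. On each realization of the zero path, the choice at delay $j$ contributes to $y_1(h)+\beta y_2(h)$ the factor $\delta^j$ times the next unused term of either $1,\eta,\eta^2,\dots$ or $\beta,\beta\eta,\dots$. The sum is largest when these terms are used in the decreasing order $1,\beta,\eta,\beta\eta,\dots$. The same is true with the two actions exchanged. Hence

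$$\bar y+\beta\underline y\le\frac{1+\beta\delta}{1-\delta^2\eta}=\frac1{\delta x},$$

where the equality follows from $\delta x+\delta\varepsilon/u^*=1-\delta^2\eta$. Multiplying by $\delta xu^*$ gives $\varepsilon\underline y\le u^*(1-\delta x\bar y)$. By (3) every rule has $\inf u_i(h)\le u^*$. So $W=w_1$.

Suppose instead that $\eta>\beta$. The confidence rule with tolerance $1+\gamma$ has $\tau_1=\delta$ and $\tau_0=d\le\delta$. By (10) it satisfies the two conditions of Lemma 2 for small $\gamma$. At $x^*$, equation (9) gives

$$\frac1{\tau_0Z}=\frac\delta d+\frac1{F_{1+\gamma}}=\frac{1/u^*-\gamma xz}{1-\gamma\varepsilon}.$$

The derivative at $\gamma=0$ is $\varepsilon/u^*-xz=\delta x(\beta-\eta)<0$. So regret at the unique maximizer $x^*$ has a negative derivative in $\gamma$. As in the previous case, the guarantee is below $w_1$ for small $\gamma>0$. ■

**Lemma 3** *Let $0\le p_0\le w_1$. Modify simple reinforcement so that after a price $p$ the switching probability is $\sigma(p)=0$ for $p\le p_0$ and $\sigma(p)=p$ otherwise. The modified rule has guarantee at most $w_1$.*

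**Proof.** Let action $i$ have expected price $p_i$ and expected switching probability $\sigma_i$. Let action 1 be cheapest, with $p_1=\eta=1-x$. Put $B=\eta+w_1$. We must show that the expected discounted price from each starting action is at most $B$, so we may assume $B<1$.

Put $\Delta=m(1-B)/t$. It suffices to check that the values $B-\Delta$ for action 1 and $B$ for the other actions do not increase under one step of the recursion for the discounted price.

Every price satisfies $p\le B+(1-B)\sigma(p)$. So for $i\ne1$,

$$\varepsilon p_i+\delta(B-\sigma_i\Delta/m)\le B.$$

For action 1 we need $\varepsilon\eta+\delta(B-(1-\sigma_1)\Delta)\le B-\Delta$, that is, $\Delta(1+t\sigma_1)\le w_1$. Since $\sigma_1\le\eta$, it is enough that $m(x-w_1)v\le tw_1$, where $v=1+t\eta$. By (11) this is the inequality $R_1(x)\le w_1$. ■

### A.6 Many Actions

We first bound the tolerance that can be useful.

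**Lemma 4** *Let $k\ge1$ be an integer and $\theta=\theta(k)$. If $\theta+\theta^k/\varepsilon\le1$, then $\max_xR_k(x)=1-\theta$, and no $\kappa>k$ attains the minimum that defines $L$.*

**Proof.** By (9) we can write $R_k(x)=x(1-\theta)/(1-\theta\varphi)$. This equals $1-\theta$ at $x=1$, and it is at most $1-\theta$ whenever $\theta\varphi\le\eta$. The latter is clear for $\eta\ge\theta$. For $\eta<\theta$, (9) gives $\psi\le\eta^k/\varepsilon$, so

$$\theta\varphi\le\theta(\eta+\eta^k/\varepsilon)\le\eta(\theta+\theta^k/\varepsilon)\le\eta.$$

Finally, $\kappa>k$ implies $R_\kappa(1)=1-\theta(\kappa)>1-\theta$. ■

**Proof of Proposition 5.** The assumptions imply $n\ge4$ and $\lambda\ge2$. Let $k\ge1$ be the smallest integer with $\lambda^{k+1}\ge m$. Since $\lambda^{\lfloor\lambda\rfloor+1}\ge2^\lambda\ge n$, we have $k\le\lambda$. Also $2^k<m$. This is clear for $k=1$, and otherwise it follows from $\lambda^k<m$. In particular

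$$k\le\log_2n,\qquad k\le n-2,\qquad k(k+1)/2\le m.$$

As $\theta(k)\le1/(1+\lambda)$ and $1/\varepsilon=m/\lambda\le\lambda^k$, we have

$$\theta(k)+\frac{\theta(k)^k}\varepsilon\le\frac1{1+\lambda}+\Big(\frac\lambda{1+\lambda}\Big)^k\le1.$$

By Lemma 4 and (13), the minimum defining $L$ is attained at some $\kappa\in[1,k]$.

We now choose $b$ and $\alpha$. The inequality $\vartheta_{k+1}\le\theta(k)$ is equivalent to

$$\delta^{k+1}-1+(k+1)\varepsilon\le m\varepsilon^2.$$

It holds because the left side is at most $k(k+1)\varepsilon^2/2$. Thus $\vartheta_{k+1}\le\theta(\kappa)\le\vartheta_1$. By continuity there are $b\le k$ and $\alpha$ with $\tau_1=\theta(\kappa)$, and hence $\tau_0=\tau_1$. By (7),

$$\delta(\tau_n-\tau_0)\le\delta\tau_n(1-\delta^{k+1})\le\frac{\delta(k+1)\varepsilon}{\lambda+1-(k+1)\varepsilon}\le\varepsilon,$$

where the last step is equivalent to $k\le\lambda$. Lemma 2 shows that this confidence rule has guarantee $L$. By Proposition 1 no rule does better. ■

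### A.7 The Large Market Limit

**Proof of Proposition 6.** For $\delta\ge1/2$, (5) at $x=1$ gives $L\ge R_1(1)=\lambda/(\lambda+\delta)$. Since $\theta(k)\le1/(1+\lambda)$, Lemma 4 applies with some $k=O(\log n)$. It gives $L\le\lambda/(\lambda+\delta^k)$, and $\delta^k\to1$. So $L\to\ell/(1+\ell)$.

(i) Fix $w$ with $\ell/(1+\ell)<w<1$, so that $w>1/2$. We use a ladder automaton of the kind studied by Tsetlin (1973), with rungs $1,\dots,H$ where $H=\lceil\sqrt n\,\rceil$. A success moves the consumer up one rung, or leaves her at the top. A failure moves her down. After a failure on rung 1 she draws one of the $n$ actions uniformly and starts there on rung 1.

Let action 1 be best, with mean $x$. If $x\le w$ then regret is at most $w$. So assume $y:=x-w>0$, and note that $y<1/2$. Let $\varphi_i$ be the expectation of $\delta$ raised to the length of a stay at action $i$. The payoff $V_0$ from a fresh draw satisfies

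$$\sum_i(1-\varphi_i)(\pi_i-V_0)=0.\tag{14}$$

If $\pi_i<y$, the rung falls in expectation by at least $1-2\pi_i$ per round. A stay that begins on rung $j$ then lasts at most $j/(1-2\pi_i)$ rounds on average. Its discounted shortfall relative to $y$ is at most

$$\varepsilon j\,\frac{y-\pi_i}{1-2\pi_i}\le\varepsilon jy.\tag{15}$$

For action 1 put $\chi=(1-x)/x\le(1-w)/w<1$. An unrestricted walk that moves up with probability $x$ ever falls $j$ steps below its start with probability $\chi^j$. A stay can end within $n^2$ rounds only if this walk falls one step below its start, or falls $H$ steps below its value at one of these rounds. So

$$\varphi_1\le\chi+n^2\chi^H+\delta^{n^2},$$

and $1-\varphi_1\ge2x-1-o(1)$ uniformly in $x>w$. Since $w>1/2$, we also have $y\le(2x-1)(1-w)$. Using (15) with $j=1$ we obtain

$$\sum_i(1-\varphi_i)(\pi_i-y)\ge(1-\varphi_1)w-\lambda y\ge(2x-1)\big(w-\lambda(1-w)\big)-o(1).$$

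The right side is positive for large $n$, uniformly in $x>w$. By (14), $V_0\ge y$. By (15) the payoff from any state is then at least $y-\varepsilon H$. So the guarantee is at most $w+\varepsilon H=w+o(1)$. Letting $w$ decrease to $\ell/(1+\ell)$ and using Proposition 1 proves (i).

(ii) Since $\sqrt\ell/2<1/2$, it suffices to consider a rule with guarantee $w<1/2$. Let action $n$ always pay $1/2$ and let all other actions pay 0. Let $\rho$ be a limit point, as $T\to\infty$, of the total frequency of the other actions. The corresponding average payoff is $(1-\rho)/2$.

The first part of Lemma 1 gives $\rho\le2w$. The second part, summed over $i<n$, gives

$$(1+tw)\rho\ge m\Big(\frac12-w+\frac\rho2\Big).$$

Thus $\rho>0$, and dividing by $\rho$ yields

$$1+tw\ge m\Big(\frac{1/2-w}{2w}+\frac12\Big)=\frac m{4w}.$$

So $4w(\varepsilon+\delta w)\ge\lambda$. As $\varepsilon\to0$ and $\lambda\to\ell$, we conclude that $\liminf W\ge\sqrt\ell/2$. ■
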